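\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\spn}{\operatorname{sp}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\title{The Exact Worst-Case Convergence of Regularized Policy Iteration}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Regularized policy iteration (RPI) is Newton's method for a smoothed Bellman equation. For a $\mu$-strongly convex regularizer with weight $\lambda$, it is known to converge quadratically within a distance of order $(1-\gamma)\lambda\mu$ from the optimum, and at the linear rate $\gamma$ elsewhere. In this paper, we determine its worst-case error exactly, for every iteration count and every initial error. The answer is a scalar recursion, which extends to any number of policy evaluation steps. It reveals a phase between the linear and quadratic ones, in which an error $E$ is removed in about $\sqrt{\gamma E/(2(1-\gamma)\lambda\mu)}$ iterations. Started from a policy value, RPI is exactly minimax optimal among Newton-type methods. We then treat each regularizer individually. We determine its best quadratic convergence constant up to a universal factor, and the number of iterations needed to halve the error up to one logarithmic factor. For Tsallis entropy of order $\alpha\in(1,2]$, these two quantities grow with the horizon precisely as $(1-\gamma)^{1-\alpha}$ and $(1-\gamma)^{1/\alpha-1}$.
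\end{abstract}

\section{Introduction}

Many algorithms in reinforcement learning descend from policy iteration for Markov decision processes (MDPs) \cite{puterman}. Its speed is usually explained by its equivalence with Newton's method \cite{pb,santos,gargiani}. In practice, a regularizer such as Shannon entropy \cite{sac} or Tsallis entropy \cite{sparse} is often added to the objective. Geist et al.\ \cite{geist} give a common framework for strongly convex regularizers, in which regularized policy iteration (RPI) converges linearly with the discount factor $\gamma$ as its rate. Cen et al.\ \cite{cen} obtain local quadratic convergence for Shannon entropy, with a constant that depends on the optimal state distribution.

The work closest to ours is that of Li et al.\ \cite{li}. They identify RPI with the Newton--Raphson method for the smoothed Bellman equation. For a regularizer that has weight $\lambda$ and is $\mu$-strongly convex in $\|\cdot\|_1$, their Theorem~3 bounds the errors $\epsilon_k=\|q_*-q_k\|_\infty$ by
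\begin{equation}
\label{old}
\epsilon_{k+1}\le \frac32\,\frac{\gamma}{(1-\gamma)\lambda\mu}\,\epsilon_k^2 .
\end{equation}
They also prove a local rate $\gamma^M$ for regularized modified policy iteration (RMPI) with $M$ evaluation steps, and propose a locally cubic method, T-RPI. Subsequent work gives geometric or faster rates for controlled diffusions and viscous Hamilton--Jacobi equations \cite{ma,gomes}, where the diffusion is used in an essential way. For finite MDPs, Nanda and Chen \cite{nanda} analyze a smoothed and averaged policy iteration through monotonicity and contraction, with rates no faster than $\gamma$.

The bound \eqref{old} is informative only in a ball that shrinks to a point as $\gamma\to1$. Outside this ball, the general guarantee is the same as for value iteration. It is also unclear for which regularizers the factor $1/(1-\gamma)$ in \eqref{old} is really present. This paper addresses both issues, and its contributions are as follows.
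\begin{itemize}
\item We prove that RPI, from the first policy value onward, satisfies the global inequality
\begin{equation}
\label{new}
\epsilon_{k+1}\le \frac18\,\frac{\gamma}{(1-\gamma)\lambda\mu}\,(\epsilon_k-\epsilon_{k+1})^2 .
\end{equation}
The right-hand side involves the \emph{decrease} of the error, so a large error forces a large decrease. For a fixed initial error, the time to reach the quadratic region drops from order $\frac1{1-\gamma}\ln\frac1{1-\gamma}$ to order $(1-\gamma)^{-1/2}$. The proof truncates the old error at the level of the new one before linearizing.

\item We show that the full form of \eqref{new} is the exact worst case at every iteration, and obtain the same result for RMPI with any $M$. The extremal MDPs are deterministic and have two actions. From a policy value, no Newton-type method, including T-RPI, has a better guarantee per residual evaluation than RPI.

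\item For every individual regularizer, we determine the optimal quadratic convergence constant within a factor of $48$. It is governed by the curvature of the smoothed max relative to the variance under the greedy policy.

\item For every individual regularizer, we determine the worst-case time to halve the error within one logarithmic factor. For Tsallis entropies of order $\alpha\in(1,2]$ we remove the logarithm and obtain the sharp dependence on the horizon and on the number of actions.
\end{itemize}
All worst cases are taken over finite MDPs with arbitrarily many states, as is appropriate for dimension-free bounds such as \eqref{old}.

\section{Preliminaries}

\subsection{Regularized Markov Decision Processes}

Consider a finite MDP with $m\ge2$ actions, reward vector $r$ and discount factor $\gamma\in(0,1)$. Its transition matrix $P$ maps functions of states to functions of state-action pairs. The regularizer $\Omega$ is continuous on the simplex $\Delta_m$ and $\mu$-strongly convex in $\|\cdot\|_1$, and $\lambda>0$. We abbreviate
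\[
\tau=\lambda\mu,\qquad \eta=\frac{1-\gamma}{\gamma},
\]
so that $\gamma(1+\eta)=1$. Inequalities and scalar functions act on vectors entrywise, and a scalar added to a vector is added to each entry. For $z\in\R^m$ and $p\in\Delta_m$, let $\spn(z)=\max_az_a-\min_az_a$, $|z|_p=\langle p,z^2\rangle^{1/2}$ and $\Var_p(z)=|z|_p^2-\langle p,z\rangle^2$.

The smoothed max operator is
\[
\sigma(x)=\max_{p\in\Delta_m}\{\langle p,x\rangle-\lambda\Omega(p)\}.
\]
It is convex, monotone and differentiable, its gradient is the unique maximizer, and $\sigma(x+c)=\sigma(x)+c$ for scalars $c$ \cite{geist}. Write $f(q)(s)=\sigma(q(s,\cdot))$ and $(\pi q)(s)=\langle\pi(\cdot|s),q(s,\cdot)\rangle$. The operators
\[
T^\pi q=r+\gamma P(\pi q-\lambda\Omega(\pi)),\qquad Bq=r+\gamma Pf(q)
\]
are monotone $\gamma$-contractions in $\|\cdot\|_\infty$, and $T^\pi q\le Bq$. Their fixed points are the policy value $q_\pi$ and the optimal value $q_*$. The greedy policy of $q$ is $\pi(\cdot|s)=\nabla\sigma(q(s,\cdot))$. RMPI computes
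\[
q_{k+1}=(T^{\pi_{k+1}})^Mq_k,\qquad \pi_{k+1}\text{ greedy for }q_k,
\]
and RPI is the case $M=\infty$.

We call $q$ a \emph{subsolution} if $q\le Bq$, which implies $q\le q_*$. Every policy value is a subsolution, and hence so is every RPI iterate with $k\ge1$. If $q_k$ is a subsolution and $T=T^{\pi_{k+1}}$, then $Tq_k=Bq_k$ gives
\begin{equation}
\label{mono}
q_k\le Tq_k\le T^2q_k\le\cdots\le q_* .
\end{equation}
In particular $q_{k+1}\le Tq_{k+1}\le Bq_{k+1}$, so RMPI preserves subsolutions.

\subsection{Newton--Raphson Method}

Let $F(q)=Bq-q$ and let $\pi$ be greedy for $q$. Then $F'(q)=\gamma P\pi-I$, and for every $q'$,
\begin{equation}
\label{tangent}
T^\pi q'=r+\gamma P\big(f(q)+\pi(q'-q)\big).
\end{equation}
Thus the RPI successor of $q$ is the Newton iterate $q^+=q-F'(q)^{-1}F(q)$, as shown in \cite{li}. Define the remainder
\[
D(x,z)=\sigma(x+z)-\sigma(x)-\langle\nabla\sigma(x),z\rangle\ge0 .
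\]
Put $e=q_*-q$, $e^+=q_*-q^+$ and $g(s)=D(q(s,\cdot),e(s,\cdot))$, so that $g+\pi e=f(q_*)-f(q)$. By \eqref{tangent},
\begin{equation}
\label{erreq}
e^+=\gamma P(g+\pi e^+),
\end{equation}
and $q$ is a subsolution if and only if
\begin{equation}
\label{sub}
e\ge\gamma P(g+\pi e).
\end{equation}
Since $(I-\gamma P\pi)^{-1}$ is a nonnegative matrix, \eqref{erreq} yields the comparison principle
\begin{equation}
\label{comp}
w\ge\gamma P(g+\pi w)\quad\Longrightarrow\quad e^+\le w .
\end{equation}

\section{Curvature of the Smoothed Max Operator}

In this section, we collect the estimates on $\sigma$ that drive the analysis. The first is standard and uses only strong convexity. For $d\ge0$, define the Huber function
\[
h(d)=\max_{0\le t\le1}\{td-2\tau t^2\}=
\begin{cases}d^2/(8\tau),&d\le4\tau,\\ d-2\tau,&d\ge4\tau.\end{cases}
\]

\begin{lemma}[remainder of smoothed max operator]
\label{lem:rem}
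For all $x,z\in\R^m$, we have $D(x,z)\le h(\spn(z))$ and
\[
\|\nabla\sigma(x+z)-\nabla\sigma(x)\|_1\le\spn(z)/(2\tau).
\]
\end{lemma}

\begin{proof}
Let $p=\nabla\sigma(x)$, $p'=\nabla\sigma(x+z)$ and $t=\frac12\|p'-p\|_1\in[0,1]$. Strong concavity at the maximizer $p$ gives $\langle p',x\rangle-\lambda\Omega(p')\le\sigma(x)-2\tau t^2$. Hence
\[
D(x,z)\le\langle p'-p,z\rangle-2\tau t^2\le t\spn(z)-2\tau t^2 .
\]
Strong concavity at $p'$ gives $D(x,z)\ge2\tau t^2$. Both claims follow.
\end{proof}

To distinguish between regularizers, we introduce two finer quantities. As $\nabla\sigma$ is Lipschitz, the Hessian $\nabla^2\sigma$ exists almost everywhere, and it is symmetric and positive semidefinite.

\begin{definition}[relative curvature and excess]
For $t>0$, the relative curvature $\kappa(t)$ is the least constant such that, for almost every $x$ and all $z$,
\begin{equation}
\label{kappa}
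z^\top\nabla^2\sigma(x)z\le\kappa(t)\big(\Var_{\nabla\sigma(x)}(z)+t\spn(z)^2\big).
\end{equation}
For $d\ge0$, the excess is
\[
\rho(d)=\sup_{x\in\R^m,\,z\in[0,d]^m}\big\{\sigma(x+z)-\sigma(x)-|z|_{\nabla\sigma(x)}\big\}.
\]
\end{definition}

Both depend only on $\lambda\Omega$, and Lemma~\ref{lem:rem} gives $\kappa(t)\le1/(4\tau t)$. The next proposition integrates \eqref{kappa} by a differential inequality, in the spirit of generalized self-concordance \cite{bach}.

\begin{proposition}[variance bound for the remainder]
\label{prop:var}
If $\kappa(t)\spn(z)\le1$, then for every $x$,
\[
D(x,z)\le\tfrac34\kappa(t)\big(\Var_{\nabla\sigma(x)}(z)+t\spn(z)^2\big).
\]
\end{proposition}

\begin{proof}
Fix $z$ and write $\kappa=\kappa(t)$, $S=\spn(z)$. Both sides are continuous in $x$. By Fubini's theorem, we may therefore assume that $H_\theta=\nabla^2\sigma(x+\theta z)$ exists and satisfies \eqref{kappa} for almost every $\theta\in[0,1]$. Let
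\[
v=(z-\langle\nabla\sigma(x),z\rangle)^2,\quad
w(\theta)=\langle\nabla\sigma(x+\theta z),v\rangle+tS^2 .
\]
A variance is at most the second moment about any point, and $0\le v\le S^2$. So \eqref{kappa} gives
\[
z^\top H_\theta z\le\kappa w(\theta),\qquad v^\top H_\theta v\le\kappa S^2w(\theta).
\]
By the Cauchy--Schwarz inequality, the Lipschitz function $w$ satisfies $w'=v^\top H_\theta z\le\kappa Sw\le w$ almost everywhere. Thus $w(\theta)\le w(0)\exp\theta$, and
\[
D(x,z)=\int_0^1(1-\theta)z^\top H_\theta z\,d\theta\le(\exp(1)-2)\kappa w(0).
\]
Since $\exp(1)-2<3/4$, this proves the claim.
\end{proof}

\begin{proposition}[properties of the excess]
\label{prop:rho}
The function $\rho$ is convex, nondecreasing and unbounded, and $0\le\rho\le h$. If $\kappa(t)d\le2/3$, then $\rho(d)\le td/2$.
\end{proposition}

\begin{proof}
Write $p=\nabla\sigma(x)$. Substituting $z=d\xi$ with $\xi\in[0,1]^m$ shows that $\rho$ is a supremum of convex functions of $d$. It is clearly nonnegative and nondecreasing. Lemma~\ref{lem:rem} and $|z|_p\ge\langle p,z\rangle$ give $\rho\le h$. Fix $x$ and an action $a$ with $p_a<1$, and take $z=d\one_{\{a\}}$. Then $\sigma(x+z)\ge d-O(1)$ while $|z|_p=d\sqrt{p_a}$, so $\rho$ is unbounded.

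For $d>0$ and $z\in[0,d]^m$, we have $|z|_p-\langle p,z\rangle\ge\Var_p(z)/(2d)$. If $\kappa(t)d\le2/3$, Proposition~\ref{prop:var} gives $D(x,z)\le\Var_p(z)/(2d)+td/2$. Subtracting proves the last claim.
\end{proof}

\section{Exact Convergence Analysis}

In this section, we fix $\gamma$, $\lambda$ and $\mu$, and compute the worst-case error over all MDPs and all $\mu$-strongly convex regularizers.

\subsection{Global Error Bound for RPI and RMPI}

As in Kantorovich's theory of Newton's method \cite{ortega}, we compare the iteration with a scalar one. Our majorant, however, comes from the order structure of the Bellman equation and needs no smallness condition.

\begin{definition}[scalar majorant]
For $E\ge0$ and $y\in[0,E]$, let
\[
G_E(y)=\gamma\big(y+h(E-y)\big),\qquad \Phi_M(E)=G_E^M(E),
\]
where superscripts denote iteration.
\end{definition}

Since $0\le h'\le1$, the map $G_E$ is a $\gamma$-contraction from $[0,E]$ into $[0,\gamma E]$. Hence $\Phi_\infty(E)=\lim_{M\to\infty}\Phi_M(E)$ exists and is the unique $y\in[0,E]$ with
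\begin{equation}
\label{fix}
\eta y=h(E-y).
\end{equation}
The following lemma is the key step.

\begin{lemma}[one evaluation step]
\label{lem:trunc}
Let $\pi$ be greedy for $q$. Suppose that $q\le q'$, $q_*-q\le E$ and $q_*-q'\le y$, where $0\le y\le E$. Then $q_*-T^\pi q'\le G_E(y)$.
\end{lemma}

\begin{proof}
Let $z=(q_*-q-y)_+$. Then $0\le z\le E-y$ and $q_*\le q+z+y$. Moreover $z\le q'-q$, because $q_*-y\le q'$ and $q\le q'$. By monotonicity of $\sigma$ and Lemma~\ref{lem:rem},
\begin{align*}
f(q_*)&\le y+f(q+z)\\
&\le y+h(E-y)+f(q)+\pi z\\
&\le y+h(E-y)+f(q)+\pi(q'-q).
\end{align*}
Multiply by $\gamma P$, add $r$, and use \eqref{tangent}.
\end{proof}

\begin{theorem}[global error bound]
\label{thm:upper}
\hfill
\begin{enumerate}
\item Let $1\le M\le\infty$. If $q_0$ is a subsolution with $\|q_*-q_0\|_\infty\le E$, then RMPI satisfies
\begin{equation}
\label{main1}
\|q_*-q_k\|_\infty\le\Phi_M^k(E),\qquad k\ge0 .
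\end{equation}
\item If $q_0$ is any vector with $\|q_*-q_0\|_\infty\le R$, then RPI satisfies
\begin{equation}
\label{main2}
\|q_*-q_k\|_\infty\le\Phi_\infty^{k-1}\big(h(2R)/\eta\big),\qquad k\ge1 .
\end{equation}
\end{enumerate}
In particular, RPI satisfies \eqref{new} whenever $q_k$ is a subsolution.
\end{theorem}

\begin{proof}
By \eqref{mono}, Lemma~\ref{lem:trunc} applies with $q=q_0$ and $q'=(T^{\pi_1})^iq_0$. Induction on $i$ gives $0\le q_*-(T^{\pi_1})^iq_0\le G_E^i(E)$. Taking $i=M$, or $i\to\infty$, proves \eqref{main1} for $k=1$. Since $q_1$ is again a subsolution, the argument can be repeated.

For the second part, Lemma~\ref{lem:rem} gives $g\le h(2R)$ in the first iteration. Then \eqref{comp} with the constant $w=h(2R)/\eta$ bounds the error of $q_1$, and the first part applies from the policy value $q_1$.

Finally, if $q_k$ is a subsolution, then $\epsilon_{k+1}\le y:=\Phi_\infty(\epsilon_k)$. Hence $\eta\epsilon_{k+1}\le h(\epsilon_k-y)\le h(\epsilon_k-\epsilon_{k+1})$, and $h(d)\le d^2/(8\tau)$ gives \eqref{new}.
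\end{proof}

\subsection{Exactness and Optimality of RPI}

Our lower bound covers a large class of algorithms. Span conditions and chain MDPs have been used for first-order methods by Goyal and Grand-Cl\'ement \cite{goyal} and by Lee and Ryu \cite{leeryu}. Chains on which unregularized policy iteration corrects one state at a time are also classical (see, e.g., \cite{santos}). Here we allow inverse Jacobians, and we place each state exactly at the threshold where an action enters the support of the greedy policy.

\begin{definition}[Newton-type method]
A method is of Newton type if each $q_{k+1}-q_0$ is a linear combination of vectors $WF(q_i)$ with $i\le k$. Here $W$ is any finite, possibly empty, product of the matrices $F'(q_j)$ with $j\le k$, their inverses and their transposes.
\end{definition}

This class contains RPI, RMPI, line searches, Newton--Krylov methods and Anderson acceleration. It also contains T-RPI \cite{li}, whose iterations evaluate $F$ twice and count as two steps each.

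\begin{lemma}[threshold chain]
\label{lem:chain}
Suppose that $\sigma(x)=0$ and that $p=\nabla\sigma(x)$ vanishes on a nonempty set $A$ of actions. Let $\chi(d)=\sigma(x+d\one_A)$. Given $E_0>0$, define $E_j\in[0,E_{j-1}]$ by
\[
\eta E_j=\chi(E_{j-1}-E_j).
\]
For every $n$, there are a deterministic MDP with $n+1$ states and a policy value $q_0$ with $\|q_*-q_0\|_\infty=E_0$ such that every Newton-type method has $\|q_*-q_k\|_\infty\ge E_k$ for all $k\le n$.
\end{lemma}

\begin{proof}
The function $\chi$ is continuous, nondecreasing and unbounded, and $\chi(0)=0$. So the $E_j$ are well defined, and $\chi(b)=\eta E_0$ for some $b>0$.

The states are $0,\dots,n$. State $0$ is absorbing with $r(0,\cdot)=x+b\one_A$. At a state $j\ge1$, we set $r(j,\cdot)=x$. The actions in $A$ lead to $j-1$, and the others stay at $j$. Let $s'$ denote the successor of $(s,a)$. Then $q_*(s,a)=r(s,a)+E_{s'}$, because this vector satisfies
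\[
\gamma\sigma(q_*(j,\cdot))=\gamma(E_j+\eta E_j)=E_j,\qquad 0\le j\le n.
\]
The policy that plays $p$ everywhere earns the regularized reward $\sigma(x)=0$ at every state. Its value is therefore $q_0=r$.

Let $V_k$ be the space of vectors that vanish on all pairs with $s'\ge k$. Suppose $q-r\in V_k$. At each state $j\ge k+1$ we have $q(j,\cdot)=x$, so $f(q)(j)=0$ and the greedy policy $\pi$ plays $p$. It follows that $F(q)\in V_{k+1}$. Under $\pi$, a state $j\ge k+1$ is never left, and a state $j\le k$ leads only to states at most $k$. Hence $F'(q)=\gamma P\pi-I$ is block diagonal for the partition of pairs into $\{s'\le k\}$ and $\{s'\ge k+1\}$. So this matrix, its inverse and its transpose preserve $V_{k+1}$.

By induction, $q_k-r\in V_k$ for all $k$. The error of $q_k$ at a pair $(k,a)$ with $a\notin A$ is therefore $E_k$.
\end{proof}

\begin{theorem}[exact worst case]
\label{thm:exact}
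Let $m=2$ and $\Omega(p)=\mu(\|p\|_2^2-1)$, which is $\mu$-strongly convex in $\|\cdot\|_1$ on $\Delta_2$. Fix $n\ge1$ and $E,R>0$.
\begin{enumerate}
\item For each $1\le M\le\infty$, there are a deterministic MDP and a policy value $q_0$ for which \eqref{main1} is an equality for all $k\le n$.
\item On the instance for $M=\infty$, every Newton-type method has $\|q_*-q_k\|_\infty\ge\Phi_\infty^k(E)$ for all $k\le n$.
\item There are a deterministic MDP and a vector $q_0$ with error $R$ for which \eqref{main2} is an equality for $1\le k\le n$.
\end{enumerate}
\end{theorem}

\begin{proof}
Take $x=(0,-2\tau)$ and $A=\{2\}$. For $p=(1-t,t)$,
\[
\langle p,x+d\one_A\rangle-\lambda\Omega(p)=td-2\tau t^2 .
\]
Thus $\chi(d)=h(d)$ for $d\ge0$, and the maximizer is $(1,0)$ for $d\le0$. With $E_0=E$, \eqref{fix} gives $E_k=\Phi_\infty^k(E)$. Lemma~\ref{lem:chain} proves the second part and, with Theorem~\ref{thm:upper}, the first part for $M=\infty$.

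For finite $M$, keep these rewards and use the states $0,\dots,nM+1$. At $j\ge1$, let action $1$ lead to $j-1$ and action $2$ lead to $j^\circ=M\lfloor(j-1)/M\rfloor$. Then $q_*(s,a)=r(s,a)+y_{s'}$, where
\[
y_0=E,\qquad y_j=\gamma\big(y_{j-1}+h(y_{j^\circ}-y_{j-1})\big).
\]
In particular, $0\le y_j\le E$ and $y_{kM}=\Phi_M^k(E)$. Start from $q_0=r$, the value of always playing action $1$, and define $V_i$ as above. Suppose $q_k-r\in V_{kM}$. Both successors of a state $j>kM$ are at least $kM$, so $\pi_{k+1}$ plays action $1$ there. If $q-r\in V_i$ with $i\ge kM$, then $q(j,1)=0$ for all $j>i$, and hence $T^{\pi_{k+1}}q-r\in V_{i+1}$. After $M$ steps, $q_{k+1}-r\in V_{(k+1)M}$. By induction, the error of $q_k$ at the pair $(kM+1,1)$ equals $y_{kM}$.

For the third part, use the chain of Lemma~\ref{lem:chain} with $b=2R$ and $E_0=h(2R)/\eta$. Start from $q_0(s,\cdot)=q_*(s,\cdot)+(R,-R)$. Since $h(E_{j-1}-E_j)=\eta E_j\le h(2R)$, we have $E_{j-1}-E_j\le2R$. So each $q_0(s,\cdot)$ equals $x+d\one_A$ with some $d\le0$, up to an additive constant. The first greedy policy always plays action $1$. Thus $q_1=r$, and the case $M=\infty$ applies from there.
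\end{proof}

\subsection{Iteration Complexity of RPI}

Solving the recursion reveals three phases, separated by the error levels
\[
R_0=8\tau\eta,\qquad R_1=2\tau/\eta .
\]

\begin{corollary}[worst-case iteration count]
\label{cor:count}
Let $\gamma\ge2/3$, so that $R_0\le R_1$. Let $E\ge R_0$, $0<\varepsilon\le R_0/4$ and $\bar E=\min\{E,R_1\}$. From a policy value with error at most $E$, the worst-case number of RPI iterations needed to reach error $\varepsilon$ is
\begin{multline*}
\frac{1}{\ln(1/\gamma)}\ln\frac{E+R_1}{\bar E+R_1}
+\sqrt{\frac{\gamma\bar E}{2(1-\gamma)\lambda\mu}}\\
+\log_2\log_2\frac{R_0}{\varepsilon}+O\Big(1+\ln\frac{\bar E}{R_0}\Big),
\end{multline*}
with an absolute implied constant.
\end{corollary}

\begin{proof}
By Theorems~\ref{thm:upper} and \ref{thm:exact}, we need the first $k$ with $E_k:=\Phi_\infty^k(E)\le\varepsilon$. By \eqref{fix}, the inverse of $\Phi_\infty$ is the increasing map
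\[
y\mapsto\begin{cases}y+\sqrt{R_0y},&y\le R_1,\\ (y+R_1)/\gamma-R_1,&y\ge R_1 .\end{cases}
\]
If $E>R_1$ and $j$ is the integer part of the first term in the statement, then $E_{j+1}<R_1\le E_j$. By monotonicity, it remains to treat $E\le R_1$.

In that case $y_k=\sqrt{E_k/R_0}$ satisfies $y_k^2=y_{k+1}^2+y_{k+1}$, which implies
\begin{equation}
\label{half}
\frac12-\frac1{8y_{k+1}}\le y_k-y_{k+1}\le\frac12 .
\end{equation}
Let $l$ be the last index with $y_l\ge1/2$, so that $y_l\le\sqrt3/2$. For $k<l$ the decrement is at least $1/4$. Hence $l\le4y_0$ and $y_{l-i}\ge(i+2)/4$. Summing \eqref{half} over $k<l$ gives $l=2y_0+O(1+\ln y_0)$, which accounts for the second term. For $k\ge l$ we have $y_k^2/2\le y_{k+1}\le y_k^2$. Thus $4^{-2^i}\le y_{l+i}\le(\sqrt3/2)^{2^i}$, which gives the third term.
\end{proof}

\textbf{Comparison with Prior Art.}
Theorem~\ref{thm:upper} implies both the rate $\gamma$ for RPI \cite{geist} and the bound \eqref{old} of \cite{li}, under the same assumptions. It strengthens the known results in three respects.
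\begin{enumerate}
\item \emph{Global behavior.} Take $\gamma=0.99$ and a policy value with error $\lambda\mu$. The rate $\gamma$ certifies entry into the quadratic region of \eqref{old} after $498$ iterations. The recursion \eqref{fix} certifies an error below $10^{-12}\lambda\mu$ after $11$.
\item \emph{Local constant.} The best constant in place of $3/2$ in \eqref{old} is $1/8$ for policy values. For arbitrary vectors it is $1/2$, the value given by the textbook Newton estimate.
\item \emph{Inexact evaluation.} From $G_E(y)\le\gamma y+\gamma h(E)$ we get $\Phi_M(E)\le\gamma^ME+E^2/R_0$. For subsolutions, the rate $\gamma^M+\Delta$ thus holds within radius $8\eta\lambda\mu\Delta$. The radius in \cite[Theorem~4]{li}, which allows arbitrary vectors, is of order $(1-\gamma)^4\lambda\mu\Delta$.
\end{enumerate}

\begin{remark}
Theorem~\ref{thm:exact} is consistent with the cubic convergence of T-RPI. It says that $k$ iterations of T-RPI have no better worst case than $2k$ iterations of RPI, and it does not concern the savings from reusing a factorization. Methods that evaluate arbitrary policies or alter the regularizer need not be of Newton type and are not covered.
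\end{remark}

\section{Convergence Analysis for a Given Regularizer}

The extremal regularizer in Theorem~\ref{thm:exact} is quadratic, and other regularizers can be much faster. In this section, we fix an arbitrary $\Omega$, together with $m$, $\lambda$ and $\gamma$. Worst cases are taken over all finite MDPs and all subsolutions.

\subsection{Optimal Constant of Quadratic Convergence}

Let $C_\Omega$ be the least constant for which one RPI step from a subsolution always satisfies $\|e^+\|_\infty\le C_\Omega\|e\|_\infty^2$. The upper bound below sums conditional variances along trajectories, an idea familiar from sample complexity analysis \cite{azar}.

\begin{theorem}[optimal quadratic constant]
\label{thm:const}
For every strongly convex regularizer,
\[
\tfrac1{32}\kappa(\eta)\le C_\Omega\le\tfrac32\kappa(\eta).
\]
The lower bound holds even for policy values with arbitrarily small error.
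\end{theorem}

\begin{proof}
Write $\kappa=\kappa(\eta)$.

\emph{Upper bound.} Let $E=\|e\|_\infty$. If $\kappa E>1$, then \eqref{mono} gives $\|e^+\|_\infty\le E\le\kappa E^2$. Otherwise, Proposition~\ref{prop:var} gives $g\le\frac34\kappa(\Var_\pi(e)+\eta E^2)$ at every state. The function $\psi(y)=2Ey-y^2$ is concave and nondecreasing on $[0,E]$, with $\psi(0)=0$. By \eqref{sub} and Jensen's inequality,
\[
\psi(e)\ge\gamma P\psi(\pi e)=\gamma P\big(\pi\psi(e)+\Var_\pi(e)\big).
\]
Since $\gamma(1+\eta)=1$, the vector $w=\frac34\kappa(\psi(e)+E^2)$ satisfies the hypothesis of \eqref{comp}. Hence $0\le e^+\le\frac32\kappa E^2$.

\emph{Lower bound.} Fix $0\le\kappa'<\kappa$. There are $x$ and $z$ such that $\nabla^2\sigma(x)$ exists and \eqref{kappa}, with $t=\eta$, fails for the constant $\kappa'$. Let $p=\nabla\sigma(x)$. As $\nabla^2\sigma(x)\one=0$, we may normalize so that $\langle p,z\rangle=0$ and $\spn(z)=1$. Put $v=\Var_p(z)$.

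Build a tree whose nodes are action sequences $s=(a_1,\dots,a_i)$, with labels $Y(s)=z_{a_1}+\dots+z_{a_i}$. A node is an absorbing leaf if $|Y(s)|\ge1$ or $i=n$. At any other node, the chosen action is appended to the sequence. Add one state whose actions all lead to the root. For small $t>0$, give every state the reward $x+tz-\sigma(x+tz)$, so that $q_*=r$. Define $q=q_*-e$ by
\[
e(s,a)=t\,(2+Y(s'))\in[0,4t].
\]
At inner nodes, $q(s,\cdot)$ is $x$ plus a constant, so $\pi$ plays $p$ and $g=D(x,tz)=O(t^2)$. At leaves, $g=0$. In both cases $\pi e=t(2+Y)$.

We have $q=r+\gamma Pu$ with $u=-t(2+Y)/\gamma$ on the tree. For small $t$,
\[
f(q)-u=\eta t(2+Y)-g\in[0,\tau/2].
\]
Some vertex of $\Delta_m$ has $\ell_1$ distance at least $1$ from $\pi(\cdot|s)$. By strong convexity and continuity, $\langle p',q(s,\cdot)\rangle-\lambda\Omega(p')$ therefore takes every value in $[f(q)(s)-\tau/2,f(q)(s)]$ as $p'$ varies. In particular it takes the value $u(s)$, so $q$ is a policy value.

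Run $\pi$ from the root, let $Y_i$ be the label after $i$ steps, and let $\nu$ be the time at which a leaf is reached. By \eqref{erreq}, the error $e^+$ at the added state is $D(x,tz)\Lambda$, where $\Lambda=\mathbb E\sum_{i=1}^\nu\gamma^i$. Summing the geometric series gives $\mathbb E\gamma^\nu=1-\eta\Lambda$. Before time $\nu$, the increments of $Y_i$ have mean zero and variance $v$, so telescoping $\gamma^iY_i^2$ gives $\mathbb E[\gamma^\nu Y_\nu^2]\le v\Lambda$. Since $\gamma^\nu\le\gamma^\nu Y_\nu^2+\gamma^n$, we obtain $\Lambda\ge(1-\gamma^n)/(v+\eta)$. Therefore
\[
C_\Omega\ge\frac{D(x,tz)}{16t^2}\cdot\frac{1-\gamma^n}{v+\eta}.
\]
Letting $t\to0$ and $n\to\infty$ yields $C_\Omega\ge\kappa'/32$.
\end{proof}

\begin{remark}
Letting $\eta\to0$ characterizes the regularizers whose quadratic constant is bounded uniformly in $\gamma$. They are exactly those for which, for some finite $c$ and almost every $x$, we have $\nabla^2\sigma(x)\preceq c\,(\operatorname{diag}(p)-pp^\top)$ with $p=\nabla\sigma(x)$.
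\end{remark}

\subsection{Global Complexity}

Let $N_\Omega(E)$ be the least $k$ such that $k$ iterations of RPI, from any subsolution with error at most $E$, always give error at most $E/2$. We first show that a small excess forces progress.

\begin{lemma}[guaranteed decrease]
\label{lem:dec}
Let $q$ be a subsolution with $e\le E$. If $0<d\le E$ and $\rho(d)\le\eta(E-d)$, then $e^+\le E-d/2$.
\end{lemma}

\begin{proof}
Let $c=E-d$, $\theta(y)=(y-c)_+^2/(2d)$ and $\phi(y)=y-\theta(y)$. The function $\phi$ is concave and nondecreasing on $[0,E]$. Put $u=f(q_*)-f(q)=g+\pi e\in[0,E]$ and $z=(e-c)_+\in[0,d]$. At each state,
\[
u\le c+f(q+z)-f(q)\le c+\rho(d)+|z|_\pi\le c/\gamma+|z|_\pi .
\]
Hence $\theta(\gamma u)\le\gamma^2|z|_\pi^2/(2d)\le\gamma\pi\theta(e)$. By \eqref{sub} and Jensen's inequality,
\[
\phi(e)\ge P\phi(\gamma u)\ge\gamma P\big(u-\pi\theta(e)\big)=\gamma P\big(g+\pi\phi(e)\big).
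\]
Now \eqref{comp} gives $e^+\le\phi(e)\le\phi(E)=E-d/2$.
\end{proof}

The converse cannot rely on Lemma~\ref{lem:chain}, since greedy policies may have full support. We use a random walk instead, whose drift carries it away from the rewarding states until the improvement arrives.

\begin{theorem}[global complexity for a given regularizer]
\label{thm:halve}
For $E>0$, let $\delta>0$ be the unique solution of $\rho(\delta)=\eta E$, and let $L=1+\max\{0,\ln(2\delta/(\tau\eta))\}$. Then
\[
\frac1L\Big(\frac{E}{8\delta}-4\Big)\le N_\Omega(E)\le\frac{4E}{\delta}+5 .
\]
\end{theorem}

\begin{proof}
Proposition~\ref{prop:rho} shows that $\delta$ exists and is unique.

\emph{Upper bound.} Let $d=\min\{\delta,E\}/4$. By convexity, $\rho(d)\le\eta E/4\le\eta(E'-d)$ for every $E'\ge E/2$. By Lemma~\ref{lem:dec}, each iteration lowers such an error bound $E'$ by $d/2$. So $\lceil E/d\rceil\le4E/\delta+5$ iterations suffice.

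\emph{Construction for the lower bound.} We may assume $E>32\delta$. Now let $d=4\delta$, so that $\rho(d)\ge4\eta E$ by convexity. Choose $x$ with $\sigma(x)=0$ and $z\in[0,d]^m$ such that $\sigma(x+z)>|z|_p+3\eta E$, where $p=\nabla\sigma(x)$. Then choose $\ell$ with
\begin{equation}
\label{ell}
|z|_p+\eta E\le\ell\le\sigma(x+z)-\eta E .
\end{equation}
Note that $0<\ell\le d$. By continuity, we may take $z/d$ and $\ell/d$ rational. Then $d$, $\ell$ and all $z_a$ lie in a lattice $\zeta\mathbb Z$.

The states are the points $y\in\zeta\mathbb Z\cap[-d,E]$. An inner state, $0<y<E-d$, has reward $x$, and action $a$ leads to $y+z_a-\ell$. States $y\le0$ are absorbing with reward $x$. States $y\ge E-d$ are absorbing with reward $x+\eta E$.

We have $q_*=r+Pu_*$, where $u_*$ is the fixed point of the monotone contraction $\tilde Bu=\gamma f(r+Pu)$. The constant functions $0$ and $E$ satisfy $\tilde B0\ge0$ and $\tilde BE\le E$. The function $u(y)=y$ satisfies $\tilde Bu\ge u$. Indeed, $\tilde Bu(y)=\gamma y\ge y$ for $y\le0$, and \eqref{ell} gives $\tilde Bu(y)\ge\gamma(y+\eta E)\ge y$ for $y>0$. Hence
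\begin{equation}
\label{ustar}
\max\{0,y\}\le u_*(y)\le E,
\end{equation}
and $q_0=r$ is a subsolution with error at most $E$.

The RPI iterates are $q_k=r+Pu_k$, where $u_0=0$ and $u_k=\gamma(\pi_kq_k-\lambda\Omega(\pi_k))$ for $k\ge1$. By \eqref{mono}, $0\le\gamma f(q_{k-1})\le u_k\le u_*$. Since $\sigma(x)=0$, no policy earns a positive regularized reward at a state $y<E-d$. At these states,
\begin{equation}
\label{subharm}
u_{k+1}\le\gamma\pi_{k+1}Pu_{k+1}.
\end{equation}
In particular, $u_{k+1}(y)=0$ for $y\le0$.

\emph{Speed of the improvement.} Let $\xi=2\tau\eta E/d$. From $4\eta E\le\rho(d)\le d^2/(8\tau)$ we get $\xi\le d/16<E$, and so $L=1+\ln(E/\xi)$. With $b_k=E-kdL$, we claim that
\begin{equation}
\label{front}
u_k(y)\le\xi\quad\text{for all }y\le b_k .
\end{equation}
This is clear for $k=0$. Assume it for $k$, and consider an inner state $y<b_k-d$. Its successors lie below $b_k$, so $q_k(y,\cdot)-x\in[0,\xi]^m$. By Lemma~\ref{lem:rem}, $p'=\pi_{k+1}(\cdot|y)$ satisfies $\|p'-p\|_1\le\eta E/d$. The function $t\mapsto\exp\sqrt t$ is concave on $[0,1]$, and $\spn(\exp(z/d))\le2$. Together with \eqref{ell}, this gives
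\[
\langle p',\exp(z/d)\rangle\le\exp(|z|_p/d)+\eta E/d\le\exp(\ell/d).
\]
Thus $W(y)=E\exp(1+(y-b_k)/d)$ satisfies $\pi_{k+1}PW\le W$ at all inner states below $b_k-d$. Every other state has $y\le0$ or $y\ge b_k-d$, and there $u_{k+1}\le W$ holds directly. By \eqref{subharm}, a positive maximum of $u_{k+1}-W$ would be at most $\gamma$ times itself. So $u_{k+1}\le W$ everywhere. Since $W(b_{k+1})=\xi$, the claim follows.

Finally, suppose $kdL<E/2-4d$. Pick a state in $[b_k-2d,b_k-d)$. It is inner, and its successors lie in $[b_k-3d,b_k]$. By \eqref{ustar} and \eqref{front},
\[
\|q_*-q_k\|_\infty\ge b_k-3d-\xi>E/2 .
\]
Hence $N_\Omega(E)\ge(E/2-4d)/(dL)$, which is the stated bound.
\end{proof}

\subsection{Sharp Rates for Tsallis Entropies}

We now evaluate these bounds for the family
\[
\Omega_\alpha(p)=\frac{\sum_ap_a^\alpha-1}{\alpha(\alpha-1)},\qquad1<\alpha\le2,
\]
and for its limit $\Omega_1(p)=\sum_ap_a\ln p_a$. By the Cauchy--Schwarz inequality and $\sum_ap_a^{2-\alpha}\le m^{\alpha-1}$, these regularizers are strongly convex with $\mu=m^{1-\alpha}$.

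\begin{theorem}[Tsallis entropies]
\label{thm:tsallis}
Let $\Omega=\Omega_\alpha$ with $1\le\alpha\le2$, let $\gamma\ge1/2$, and put
\[
K=\frac1\lambda\Big(\frac{\gamma m}{1-\gamma}\Big)^{\alpha-1},\qquad J=(KE)^{1/\alpha}.
\]
\begin{enumerate}
\item We have $K/288\le C_\Omega\le3K/2$.
\item We have $N_\Omega(E)\le6J+5$.
\item If $\alpha>1$ and $J\le1/\eta$, then $N_\Omega(E)\ge(\alpha-1)J/8$. The same lower bound holds for every Newton-type method.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $A$ be a set of $m_1=\lfloor m/2\rfloor\ge m/3$ actions, and let $m_2=m-m_1$. For $\alpha>1$, put $\lambda'=\lambda/(\alpha-1)$. The optimality conditions for $p=\nabla\sigma(x)$ read
\[
\lambda'p_a^{\alpha-1}=(x_a-c(x))_+,
\]
where $c(x)$ normalizes $p$. If $x_a=c(x)$, then $x_a$ is determined by the other coordinates, so this happens only on a null set. Elsewhere, differentiation gives
\[
z^\top\nabla^2\sigma(x)z=\min_{\beta\in\R}\sum_aw_a(z_a-\beta)^2,
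\]
with $w_a=p_a^{2-\alpha}/\lambda$ on the support of $p$ and $w_a=0$ off it. This formula also holds for $\alpha=1$.

1) By distinguishing $p_a\ge t/m$ from $p_a<t/m$, we see that $\lambda w_a\le(m/t)^{\alpha-1}(p_a+t/m)$. Taking $\beta=\langle p,z\rangle$ yields
\begin{equation}
\label{ktsallis}
\kappa(t)\le\lambda^{-1}(m/t)^{\alpha-1},
\end{equation}
so $\kappa(\eta)\le K$. Conversely, let $p_a=\eta/m$ on $A$ and spread the remaining mass uniformly off $A$. This $p$ has full support, so it equals $\nabla\sigma(x)$ at a point near which $\sigma$ is smooth. Since $\eta\le1$, the total weights satisfy $w(A^c)\ge w(A)\ge\eta K/3$. For $z=\one_A$ we get $z^\top\nabla^2\sigma(x)z\ge w(A)/2$ and $\Var_p(z)\le\eta/2$. Hence $\kappa(\eta)\ge K/9$, and Theorem~\ref{thm:const} applies.

2) By \eqref{ktsallis}, $\kappa(\eta J)\le KJ^{1-\alpha}=J/E$. Proposition~\ref{prop:rho} with $d=2E/(3J)$ gives $\rho(d)\le\eta E/3$. Thus $\delta\ge2E/(3J)$ in Theorem~\ref{thm:halve}.

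3) Let $x_a=0$ on $A$ and $x_a=\lambda'm_2^{1-\alpha}$ off $A$, and shift $x$ by a constant so that $\sigma(x)=0$. Then $\nabla\sigma(x)$ is uniform off $A$, so Lemma~\ref{lem:chain} applies with $E_0=E$. To bound $\chi$, test the distribution that spreads mass $t$ uniformly on $A$ and mass $1-t$ uniformly off $A$. Using $(1-t)^\alpha\le1-\alpha t+(\alpha-1)t^2$, we find for $t\in[0,1]$ that
\begin{align*}
\chi(d)&\ge td-\frac{\lambda'}{\alpha}\big(m_2^{1-\alpha}(\alpha-1)t^2+m_1^{1-\alpha}t^\alpha\big)\\
&\ge td-3\lambda'm^{1-\alpha}t^\alpha .
\end{align*}
Take $t=\eta J$ and $d=E_{j-1}-E_j$. Since $\chi(d)=\eta E_j\le\eta E$,
\[
E_{j-1}-E_j\le\frac EJ+\frac{3J^{\alpha-1}}{(\alpha-1)K}\le\frac{4E}{(\alpha-1)J}.
\]
Hence $E_k>E/2$ whenever $k<(\alpha-1)J/8$.
\end{proof}

\textbf{Comparison with Prior Art.}
For $\Omega_\alpha$, the bound \eqref{old} gives a quadratic region with radius of order $\lambda m^{1-\alpha}(1-\gamma)$. Along the policy values generated by RPI, Theorem~\ref{thm:tsallis} enlarges this to order $\lambda m^{1-\alpha}(1-\gamma)^{\alpha-1}$ and shows that the underlying constant is sharp. The horizon dependence in \eqref{old} is thus correct for $\alpha=2$ and for no smaller $\alpha$. At the endpoint $\alpha=1$ it disappears, whereas it is present in both \cite{cen} and \cite{li}. Li et al.\ also observe that their guarantee for $\alpha=2$ worsens with the number of actions. Our lower bounds show that this reflects the behavior of the algorithm itself.

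\section{Conclusion}

In this paper, we replaced the local quadratic bound for RPI by a global recursion that equals the worst-case error at every iteration. The recursion covers RMPI, exposes a phase whose length scales with the square root of the horizon, and shows that RPI is minimax optimal among Newton-type methods started from a policy value. For an individual regularizer, the relative curvature determines the quadratic constant, and the excess determines the time to halve the error. We removed the logarithmic gap in the latter result for Tsallis entropies with $\alpha>1$. Closing it for every regularizer remains open.

\end{document}
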